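\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
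\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\supp}{supp}

\title{\bf\Large Minimax Rates for Semi-Supervised Regression under Smoothness Relative to a Weighted Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian-based semi-supervised learning assumes that the regression function is smooth relative to a Laplacian weighted by the covariate density. We determine how much unlabeled data are worth under this assumption. Suppose that the unknown density on the $d$-dimensional torus, $d\ge2$, is $\beta$-H\"older, that the regression function has spectral smoothness $s$, and that $n$ out of $N$ sample points are labeled. For all $s,\beta>0$ and all $N\ge n$, we prove that the minimax mean squared error is, up to constant factors,
\[
n^{-\frac{2s}{2s+d}}+N^{-\frac{2\beta+2}{2\beta+d}}+\frac1n\Bigl(\frac{n^{4\beta+d}}{N^{8\beta}}\Bigr)^{\frac{d}{d^2+2d+8\beta}}.
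\]
The first term is the rate for a known density. The second is the cost of estimating the density in $H^{-1}$. The third involves both sample sizes and comes from homogenization: oscillations of the density that are too fine to detect still change the regression function at large scales. The formula gives the exact smoothness threshold above which unlabeled data improve the rate, and the number of unlabeled points that is necessary and sufficient to match a learner who knows the density. To our knowledge, sharp rates in this model were previously available only when the density is known, or is smooth enough that unlabeled data cannot help.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Let $X_1,\dots,X_N$ be independent samples from an unknown density $\rho$, and suppose that only the first $n$ of them carry labels,
\begin{equation}\label{e.model}
Y_i=f(X_i)+\text{noise},\qquad i=1,\dots,n.
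\end{equation}
A standard way to use the remaining points is to build a graph Laplacian on the whole sample. One then regresses the labels on its first eigenvectors \cite{BN04}, or penalizes the fit by a power of it \cite{BNS06,ZB11}. In the large data limit, graph Laplacians approach operators of the form
\begin{equation}\label{e.L}
L_\rho u:=-\rho^{-p}\dv(\rho^q\nabla u),
\end{equation}
where the exponents depend on the normalization \cite{CL06,HHOS22}. The unnormalized Laplacian corresponds to $(p,q)=(1,2)$, the random walk Laplacian to $(2,2)$, and the penalty $\int|\nabla u|^2\rho$ to $(1,1)$. The assumption behind these methods is thus that $(1+L_\rho)^{s/2}f$ is square integrable for some $s>0$. It ties $f$ to $\rho$, so unlabeled points may carry information about $f$.

Whether Laplacian-based learning gains from unlabeled data in the minimax sense has been discussed since the work of Lafferty and Wasserman \cite{LW07}. Two cases of the above model are understood. If $\rho$ is known, regression on the eigenfunctions of $L_\rho$ has risk of order $n^{-2s/(2s+d)}$. If $\rho$ has $s-1$ derivatives, the assumption reduces to ordinary Sobolev smoothness, and the same rate is achieved without unlabeled data \cite{GBT23}. The first case presupposes infinitely many unlabeled points, and the second has no use for them. When $\rho$ is unknown and rougher than this, the existing results that we know of are upper bounds without matching lower bounds. They leave the following question open:
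\begin{center}
\textit{If the target is smooth relative to $L_\rho$, when do unlabeled data improve\\ the rate of learning, and how many unlabeled points are needed?}
\end{center}

We answer this question on the flat torus, for every order of smoothness of the target and of the density. Specifically, we:
\begin{enumerate}
\item Prove a minimax lower bound in terms of both sample sizes. It contains a term that mixes $n$ and $N$, which we obtain from a two-scale prior and a corrector expansion.
\item Construct an estimator that matches the lower bound with no logarithmic loss. It learns a linear space of features from unlabeled points and then runs least squares on the labels.
\end{enumerate}

\subsection{Setup}

We work on $\Td=\R^d/\mathbb{Z}^d$ with $d\ge2$. We fix $p\in\R$, $q\in\R\setminus\{0\}$, $s>0$ and $B>1$. The noise variables in \eqref{e.model} are independent standard Gaussians, independent of the covariates.

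\begin{definition}[Density classes $\cP_\beta$]
We denote by $\cP_0$ the set of probability densities on $\Td$ with $B^{-1}\le\rho\le B$. For $\beta>0$, we let $\cP_\beta$ consist of those $\rho\in\cP_0$ with $\|\rho\|_{C^\beta}\le B$.
\end{definition}

Here $\|\cdot\|_{C^\beta}$ is the sum of the supremum norms of the derivatives of order less than $\beta$, and of the $(\beta+1-\lceil\beta\rceil)$-H\"older seminorms of the derivatives of order $\lceil\beta\rceil-1$.

For $\rho\in\cP_0$, we interpret \eqref{e.L} as the self-adjoint operator on $L^2(\rho^p\,dx)$ associated with the form $\int\rho^q|\nabla u|^2$ on $H^1(\Td)$. It has eigenvalues $0=\lambda_1<\lambda_2\le\dots$ and an orthonormal basis of eigenfunctions $\varphi_1,\varphi_2,\dots$ For $t\ge0$ we set
\[
\|u\|_{t,\rho}^2:=\sum_{i\ge1}(1+\lambda_i)^t\langle u,\varphi_i\rangle_{L^2(\rho^p)}^2 .
\]
For $t=0$ and $t=1$, this norm is equivalent to the norm of $L^2$ and of $H^1$ respectively, uniformly over $\cP_0$.

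\begin{definition}[Function class $\cF_s(\rho)$]
We define $\cF_s(\rho):=\{f:\ \|f\|_{s,\rho}\le1,\ \|f\|_{L^\infty}\le1\}$.
\end{definition}

For $N\ge n\ge1$, we study the minimax risk
\[
\fM_\beta(n,N):=\inf_{\hat f}\ \sup_{\rho\in\cP_\beta}\ \sup_{f\in\cF_s(\rho)}\E\|\hat f-f\|_{L^2(\Td)}^2,
\]
where $\hat f$ ranges over all measurable functions of $X_1,\dots,X_N$ and $Y_1,\dots,Y_n$. The case $N=n$ is supervised learning. Measuring the error in $L^2(\rho)$ would change the risk by at most a factor $B$.

\subsection{Main Results}

Let $D:=d^2+2d+8\beta$, and define
\begin{equation}\label{e.rates}
R_1:=n^{-\frac{2s}{2s+d}},\qquad R_2:=N^{-\frac{2\beta+2}{2\beta+d}},\qquad R_3:=\frac{K_\sharp^d}{n},\quad\text{where } K_\sharp:=\Bigl(\frac{n^{4\beta+d}}{N^{8\beta}}\Bigr)^{1/D}.
\end{equation}
Our first result says that no method can avoid any of these three terms.

\begin{theorem}\label{t.lower}
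Let $\beta>0$. There is $c>0$, depending only on $d,p,q,s,\beta,B$, such that for all $N\ge n\ge1$,
\[
\fM_\beta(n,N)\ge c\,(R_1+R_2+R_3).
\]
\end{theorem}

Our second result says that there is no other obstruction.

\begin{theorem}\label{t.upper}
Let $\beta>0$. There is $C<\infty$, depending only on $d,p,q,s,\beta,B$, such that for all $N\ge n\ge1$ the estimator $\hat f$ of Section~\ref{s.upper} satisfies
\[
\sup_{\rho\in\cP_\beta}\ \sup_{f\in\cF_s(\rho)}\E\|\hat f-f\|_{L^2}^2\le C\,(R_1+R_2+R_3).
\]
\end{theorem}

Solving the inequalities $R_2\le R_1$ and $R_3\le R_1$ for $N$ answers the question above. We use the convention that a fraction with denominator zero equals $+\infty$.

\begin{corollary}[The value of unlabeled data]\label{c.budget}
Let $\beta>0$, and set
\begin{align*}
s_*&:=\min\Bigl\{\frac{d(\beta+1)}{d-2},\ \frac{d+4\beta+2\beta d}{(d-4\beta)_+}\Bigr\},\\
\nu&:=\max\Bigl\{1,\ \frac{s(2\beta+d)}{(\beta+1)(2s+d)},\ \frac{(s-1)(4\beta+d)+2\beta d}{4\beta(2s+d)}\Bigr\}.
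\end{align*}
Then $\fM_\beta(n,N)\asymp n^{-2s/(2s+d)}$ if and only if $N\gtrsim n^\nu$, and $\nu>1$ if and only if $s>s_*$. Thus unlabeled data improve the risk by at most a constant factor when $s\le s_*$, and can improve it by a power of $n$ when $s>s_*$.
\end{corollary}

\begin{remark}[Two examples]
For $(d,\beta,s)=(10,2,10)$ the minimax rate is $n^{-2/3}+N^{-3/7}$. The supervised rate is $n^{-3/7}$, and it takes $n^{14/9}$ points to reach $n^{-2/3}$. For $(d,\beta,s)=(2,\frac14,9)$ the minimax rate is $n^{-9/10}+(nN)^{-2/5}$. Here the mixed term dominates until $N$ reaches $n^{5/4}$. The mixed term can matter only if $\beta<d/4$, since otherwise $K_\sharp\le1$.
\end{remark}

\begin{remark}[Supervised learning]
The gradient of an eigenfunction of $L_\rho$ is in general no smoother than $\rho$. For $s>\beta+1$, the rate associated with the ordinary smoothness of $f$ is therefore $n^{-(2\beta+2)/(2\beta+2+d)}$. Each term in \eqref{e.rates} is polynomially smaller than this even when $N=n$. The positions of the labeled points are themselves informative about $f$.
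\end{remark}

For $s>1$, the exponent $\nu$ tends to infinity as $\beta\downarrow0$. At the endpoint, no unlabeled sample size improves the exponent of the risk.

\begin{theorem}\label{t.zero}
Let $s\ge1$ and $\eps\in(0,\frac12]$. There are $c_\eps,C>0$ such that for all $N\ge n\ge1$,
\[
c_\eps\, n^{-\frac{2+8\eps}{d+2+8\eps}}\le\fM_0(n,N)\le C\,n^{-\frac{2}{d+2}} .
\]
In contrast, a learner who is given $\rho$ has risk at most $Cn^{-2s/(2s+d)}$, uniformly over $\rho\in\cP_0$.
\end{theorem}

\begin{remark}[Scope]
The domain is known and flat, and our estimator uses the parameters of the model. It is not a graph algorithm. Theorem~\ref{t.lower} applies to all graph-based methods, but we do not determine whether any of them attains it.
\end{remark}

\subsection{Key Ideas in the Proofs of Theorems~\ref{t.lower} and~\ref{t.upper}}

This subsection is informal. Perturb the uniform density by a small function $e$. To first order, a solution $u$ of an equation for $L_\rho$ changes by $-q\Delta^{-1}\dv(e\nabla u)$. The $L^2$ norm of this change is comparable to the $H^{-1}$ norm of $e\nabla u$. Errors in the density should therefore be measured in $H^{-1}$, and this leads to $R_2$.

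The second order term behaves differently. Suppose that $e$ has amplitude $a=h^\beta$, oscillates at scale $h$ with random signs, and occupies part of a cube of side $\ell\gg h$. The oscillation changes the effective conductivity in that cube by about $a^2$, whatever the signs are. This moves $u$ by about $a^2\ell$. The covariates cannot locate the oscillation when $N^2a^4h^d\ell^d$ is small, and the labels cannot detect its effect when $n(a^2\ell)^2\ell^d$ is small. Saturating both constraints gives $\ell=1/K_\sharp$ and $(a^2\ell)^2=R_3$. To make this exact, we take $e$ to be the Laplacian of a compactly supported function. The first order corrector is then explicit and local.

For the upper bound, we do not estimate eigenfunctions, and we need no spectral gaps. We show that the Fourier modes of $f$ above a frequency $K$ are, up to an error $K^{-s}$, the images of a bounded number of trigonometric polynomials of degree $K$ under explicit operators that depend on $\rho$. The unlabeled data estimate these operators, and the labels fit the polynomials. The operators are needed only in $H^{-1}$, so we estimate them one dyadic frequency shell at a time, with a separate bias--variance tradeoff in each shell. When $\beta$ is small, this uses frequencies of the empirical measure far beyond the inverse spacing $N^{1/d}$ of the sample.

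\subsection{Literature Review}

\textbf{Regression with Laplacians.} The spaces defined by $\|\cdot\|_{s,\rho}$ arise as large data limits of higher order Laplacian regularization \cite{ZB11,DSST20}. The statistical results closest to ours are the following.
\begin{itemize}
\item In \cite{LW07}, a Laplacian-regularized kernel smoother is shown not to improve on the supervised rate under classical smoothness assumptions.
\item In \cite{ZS11}, regression on Laplacian eigenfunctions is analyzed with infinitely many unlabeled points. The papers \cite{LI16,CPBR21} define smoothness relative to the covariate distribution and prove finite sample upper bounds.
\item In \cite{SY22}, graph-based posteriors are shown to contract at a nearly optimal rate once $N$ is a large enough power of $n$.
\item In \cite{GBT23}, regression on graph eigenvectors attains $R_1$ with $N=n$ over Sobolev classes of integer order $s$, for densities in $C^{s-1}$.
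\end{itemize}
Theorems~\ref{t.lower} and~\ref{t.upper} give the sharp dependence on $N$, and they place no restriction on $s$ in terms of $\beta$.

\medskip
\noindent\textbf{Other Models of Semi-Supervised Learning.} Gains from unlabeled data have been established under cluster assumptions \cite{SNZ08}, for highly curved manifolds \cite{Niy13}, and for density-sensitive metrics \cite{ASW13,TZ26}. The distinction between knowing the marginal and having finitely many samples from it is studied in \cite{Gop19}. Theorem~\ref{t.zero} shows that this distinction already arises in the Laplacian model.

\medskip
\noindent\textbf{Spectral Estimation.} Garc\'ia Trillos, Li and Venkatraman \cite{GLV25} find the minimax rate for a fixed eigenpair in the $H^1$ norm, for $C^2$ densities. We use two of their techniques. One is to control the error in the operator in $H^{-1}$, scale by scale. The other is to separate solutions by perturbing the density on cubes where their gradient does not vanish, and testing the equation against a cutoff. For $\beta\ge2$, Chaubet and Divol \cite{CD25} obtain the rate $N^{-(\beta+1)/(2\beta+d)}$ for a fixed eigenfunction in $L^2$ when $d\ge3$, and the rate $N^{-4\beta/(4\beta+d)}+N^{-1/2}$ for an eigenvalue. The exponent of $R_2$ thus already appears in their work, as it does in density estimation in weak metrics \cite{NB22}. Our problem involves a growing number of eigenfunctions, arbitrary $\beta>0$, and the information in the labels.

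\medskip
\noindent\textbf{Functional Estimation and Homogenization.} Taylor expansion around a pilot estimator, and lower bounds from random signs, are classical in the estimation of integral functionals \cite{BR88,BM95,KP96}. Unequal frequency cutoffs in higher order terms appear in \cite{TLRV08,RLTV08}, and mixtures localized at a second scale appear in \cite{KBRW24}. We adapt these devices to products of nonlocal operators. The quadratic correction to the conductivity is a well-known feature of small amplitude homogenization \cite{Tar90}. Approximation spaces obtained by applying a solution operator to coarse functions are standard in numerical homogenization \cite{BO10,MP14}, and Proposition~\ref{p.approx} iterates a construction of that kind.

\subsection{Outline}

Section~\ref{s.lower} proves the lower bounds. Section~\ref{s.upper} constructs the estimator and proves the upper bounds. Appendix~\ref{a.facts} lists the standard analytic facts (F1)--(F4) that we use.

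\medskip
\noindent\textbf{Additional Notation.} We write $\|\cdot\|_t$ for the norm of $L^t(\Td)$ and $\langle\cdot,\cdot\rangle$ for the unweighted pairing. We set $\Lambda:=(1-\Delta)^{1/2}$ and $\|u\|_{H^t}:=\|\Lambda^tu\|_2$. Throughout,
\[
m:=\lceil s/2\rceil,\qquad A_\rho u:=\rho^p(1+L_\rho)u=\rho^pu-\dv(\rho^q\nabla u).
\]
The space $\cT_K$ consists of the real trigonometric polynomials with frequencies $|k|_\infty\le K$, and $\Pi_K$ is the orthogonal projection onto it. Constants $c,C$ may change from line to line. They depend only on $d,p,q,s,\beta,B$, on $\eps$ in Section~\ref{s.lower}, and on any subscripts shown.

\section{Lower Bounds}\label{s.lower}

\subsection{Preliminaries}

We use a form of Assouad's method that allows mixtures, and that allows $f$ to depend on the parameters nonlocally. Let $\mathcal Q$ be a finite family of disjoint subsets of $\Td$. Independently for each $Q\in\mathcal Q$, draw a uniform sign $\theta_Q$, and then draw $\xi_Q$ from a finitely supported law $\pi_{\theta_Q}$. Let the model $(\rho,f)$ be a function of $(\xi_Q)_{Q\in\mathcal Q}$.

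\begin{lemma}\label{l.assouad}
Suppose that for every $Q$, and every value of the variables attached to the other sets:
\begin{enumerate}
\item Any two regression functions that can occur under $\theta_Q=+$ and $\theta_Q=-$, respectively, are at distance at least $\varsigma$ in $L^2(Q)$.
\item The conditional laws $\mathbb Q_\pm$ of the data given $\theta_Q=\pm$ satisfy $\TV(\mathbb Q_+,\mathbb Q_-)\le\frac12$.
\end{enumerate}
Then the Bayes risk of every estimator is at least $|\mathcal Q|\varsigma^2/16$.
\end{lemma}

\begin{proof}
Fix $Q$ and condition on the variables attached to the other sets. Guess $\theta_Q$ according to which of the two families of regression functions is closer to $\hat f$ in $L^2(Q)$. The guess is wrong with probability at least $(1-\TV)/2\ge\frac14$. When it is wrong, $\|\hat f-f\|_{L^2(Q)}\ge\varsigma/2$. Take expectations and sum over $Q$.
\end{proof}

\subsection{A Two-Scale Family of Models}

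Fix $\eps\in(0,\frac12]$. We use an amplitude $a$ and two length scales $h<\ell$ satisfying
\begin{equation}\label{e.param}
\ell^{-1}\in\N,\qquad \frac{\ell}{4h}\in\N,\qquad \ell\le\ell_0,\qquad 0<a\le\ell^{2\eps},
\end{equation}
where $\ell_0$ is a small constant. No constant below depends on $a$, $h$ or $\ell$.

Choose $\Phi_0\in C_c^\infty((0,1)^d)$ so that the $(1,1)$ entry of the matrix
\[
M_0:=\int\Bigl(\frac{q(q-1)}2(\Delta\Phi_0)^2I-q^2\,\Delta\Phi_0\,\nabla^2\Phi_0\Bigr)
\]
is nonzero. This entry equals $q^2\|\Delta\Phi_0\|_2^2\bigl(\frac{q-1}{2q}-\mu\bigr)$, with $\mu=\int\Delta\Phi_0\,\partial_1^2\Phi_0\big/\|\Delta\Phi_0\|_2^2$. Compressing a fixed bump in the direction $x_1$ makes $\mu\to1$, and compressing it in the direction $x_2$ makes $\mu\to0$. Hence such a choice exists.

Partition $\Td$ into cubes of side $\ell$, and let $\mathcal Q$ consist of those contained in $\{|x_1|\le\frac18\}$. Then $|\mathcal Q|\ge c\ell^{-d}$. For $Q\in\mathcal Q$ with center $x_Q$, let $Q'$ be the concentric cube of side $\ell/2$, and let $Q^\pm:=\{x\in Q':\pm(x-x_Q)_1>0\}$. Divide $Q'$ into \emph{cells} $x_i+(0,h)^d$. A \emph{pattern} $\xi$ assigns a number $\xi_i\in\{-1,0,1\}$ to each cell, and it defines
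\[
\Phi:=ah^2\sum_i\xi_i\,\Phi_0\Bigl(\frac{\cdot-x_i}{h}\Bigr),\qquad e:=\Delta\Phi,\qquad M:=\frac{q(q-1)}2e^2I-q^2e\,\nabla^2\Phi .
\]
These functions are supported in $Q'$, and $|\nabla\Phi|\le Cah$ and $|\nabla^2\Phi|\le Ca$. On the $i$th cell, $e$ has mean zero and $M$ has mean $\xi_i^2a^2M_0$.

Given one pattern for each $Q\in\mathcal Q$, with corresponding functions $e_Q$, we set $\rho:=1+\sum_Qe_Q$. This density belongs to $\cP_0$ if $\ell_0$ is small. Since $\|\rho-1\|_{C^\beta}\le Cah^{-\beta}$, it belongs to $\cP_\beta$ if $ah^{-\beta}$ is below a small constant. Moreover, $A_\rho-(1-\Delta)$ has norm at most $C_ta$ from $W^{1,t}$ to $W^{-1,t}$. For the finitely many exponents $t$ used in this section, a Neumann series therefore gives
\begin{equation}\label{e.neumann}
\|A_\rho^{-1}\|_{W^{-1,t}\to W^{1,t}}\le C
\end{equation}
once $\ell_0$ is small.

To define the regression function, let
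\[
u_0:=\sin(2\pi x_1),\qquad A_\rho u_j=\rho^pu_{j-1}\quad(1\le j\le m).
\]
Thus $u_m=(1+L_\rho)^{-m}u_0$ and $\|u_m\|_{s,\rho}\le C$. By \eqref{e.neumann} with $t=d/\eps>d$, also $\|u_j\|_\infty\le C$. Hence $f:=c_1u_m\in\cF_s(\rho)$ for a fixed small $c_1>0$. For the uniform density, $u_j$ equals $u_j^*:=(1+4\pi^2)^{-j}u_0$.

For the rest of this subsection, fix $Q\in\mathcal Q$ and the patterns in all other cubes, and write $e=e_Q$. The background density $\bar\rho:=\rho-e$ equals $1$ on $Q$. Let $\bar u_j$ be the functions $u_j$ associated with $\bar\rho$. We measure test functions by
\[
[v]:=\ell^{-1}\|v\|_{L^2(Q')}+\ell^{\eps-1}\|\nabla v\|_{L^2(Q')}+\|\nabla^2v\|_{L^2(Q')}.
\]

\begin{lemma}[Background estimates]\label{l.back}
For $0\le j\le m$, we have
\begin{equation}\label{e.back}
|\nabla\bar u_j-\nabla u_j^*|\le C\ell^\eps\quad\text{and}\quad|\nabla^2\bar u_j|\le C\ell^{\eps-1}\qquad\text{on }Q'.
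\end{equation}
Moreover, $[A_{\bar\rho}^{-1}\psi]\le C\|\psi\|_2$ for every $\psi\in L^2$.
\end{lemma}

\begin{proof}
The differences $y_j:=\bar u_j-u_j^*$ satisfy $y_0=0$ and
\[
A_{\bar\rho}y_j=\bar\rho^py_{j-1}+(\bar\rho^p-1)(u_{j-1}^*-u_j^*)+\dv\bigl((\bar\rho^q-1)\nabla u_j^*\bigr).
\]
By \eqref{e.neumann} and induction, $\|y_j\|_{W^{1,t}}\le Ca$ for $t=d/\eps$. On $Q$ we have $\Delta y_j=y_j-y_{j-1}$. Applying (F4) to the components of $\nabla y_j$ gives
\[
|\nabla y_j|+\ell|\nabla^2y_j|\le Ca\ell^{-\eps}\le C\ell^\eps\qquad\text{on }Q',
\]
which proves \eqref{e.back}.

Now let $\|\psi\|_2\le1$ and $v:=A_{\bar\rho}^{-1}\psi$, and define $t\in(2,\infty)$ by $d(\frac12-\frac1t)=1-\eps$. Since $L^2\subset W^{-1,t}$, we have $\|v\|_{W^{1,t}}\le C$. H\"older's inequality gives $\|\nabla v\|_{L^2(Q)}\le C\ell^{1-\eps}$. Also, $v$ is bounded in $L^{2d/(d-2)}$ if $d\ge3$, and in $L^\infty$ if $d=2$. In both cases $\|v\|_{L^2(Q)}\le C\ell$.

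Finally, $v^*:=(1-\Delta)^{-1}\psi$ is bounded in $H^2$ and in $W^{1,t}$. The difference $y:=v-v^*$ satisfies $\|y\|_{W^{1,t}}\le Ca$ by \eqref{e.neumann}, and $\Delta y=y$ on $Q$. By (F4) and H\"older's inequality,
\[
\|\nabla^2y\|_{L^2(Q')}\le C\ell^{-1}\|\nabla y\|_{L^2(Q)}\le Ca\ell^{-\eps}\le C.\qedhere
\]
\end{proof}

Next we compute the effect of the pattern in $Q$. Write
\[
w_j:=u_j-\bar u_j,\qquad e_\alpha:=(1+e)^\alpha-1,\qquad \sigma:=a+h\ell^{\eps-1}.
\]
Note that $\rho^\alpha=\bar\rho^\alpha+e_\alpha$ and $h\le\sigma\le2\ell^\eps$.

\begin{lemma}[Corrector expansion]\label{l.corr}
For $1\le j\le m$,
\[
\|w_j\|_2+\|\nabla w_j+q\,\nabla^2\Phi\,\nabla\bar u_j\|_2\le Ca\sigma\ell^{d/2}.
\]
\end{lemma}

\begin{proof}
We argue by induction on $j$, using $w_0=0$. Write $F\approx F'$ if $\|F-F'\|_{H^{-1}}\le Ca\sigma\ell^{d/2}$. If a function or vector field is supported in $Q'$ and bounded by $Ca\sigma$, then the function, or the divergence of the field, is $\approx0$.

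Set $g_j:=\bar u_{j-1}-\bar u_j$. Subtracting the equations for $u_j$ and $\bar u_j$ gives
\[
A_\rho w_j=\rho^pw_{j-1}+e_pg_j+\dv(e_q\nabla\bar u_j).
\]
The first term is $\approx0$ by induction. Since $g_j$ and $\nabla g_j$ are bounded on $Q'$,
\begin{equation}\label{e.mass}
e_pg_j=p\dv(g_j\nabla\Phi)+O(a^2+ah)\mathbf 1_{Q'},
\end{equation}
so the second term is $\approx0$ as well. Hence $A_\rho w_j\approx q\dv(\Delta\Phi\,\nabla\bar u_j)$.

Let $\omega_j:=-q\nabla\Phi\cdot\nabla\bar u_j$. By \eqref{e.back}, we have $|\omega_j|\le Cah$ and $|\nabla\omega_j+q\nabla^2\Phi\nabla\bar u_j|\le Cah\ell^{\eps-1}$. Therefore $A_\rho\omega_j\approx q\dv(\nabla^2\Phi\,\nabla\bar u_j)$. For any function $u$, the matrix field $\Delta u\,I-\nabla^2u$ is divergence free. Consequently,
\[
\dv\bigl((\Delta\Phi\,I-\nabla^2\Phi)\nabla\bar u_j\bigr)=\Delta\Phi\,\Delta\bar u_j-\nabla^2\Phi:\nabla^2\bar u_j=\dv\bigl((\Delta\bar u_j\,I-\nabla^2\bar u_j)\nabla\Phi\bigr)\approx0,
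\]
again by \eqref{e.back}. Thus $A_\rho(w_j-\omega_j)\approx0$, and \eqref{e.neumann} with $t=2$ gives $\|w_j-\omega_j\|_{H^1}\le Ca\sigma\ell^{d/2}$. The bounds on $\omega_j$ complete the induction.
\end{proof}

We use two choices for the laws $\pi_\pm$ of the pattern.
\begin{itemize}
\item \emph{Design I.} Here $h=\ell/4$. Under $\pi_\pm$, the pattern equals $\pm1$ on one cell, in a fixed position relative to $Q$, and it vanishes on the other cells.
\item \emph{Design II.} Here $h\le c_2a\ell$, for a small constant $c_2\le1$. Under $\pi_\pm$, the pattern consists of independent uniform signs on the cells of $Q^\pm$, and it vanishes on $Q^\mp$.
\end{itemize}
Set
\[
\delta:=ah+a^2\ell .
\]
Then $\delta\asymp a\ell$ in Design I, and $\delta\asymp a^2\ell$ in Design II. Objects associated with a second pattern $\tilde\xi$ in $Q$ carry a tilde.

\begin{lemma}[Closeness and separation]\label{l.sep}
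If $c_2$ and $\ell_0$ are small enough, the following holds in both designs. For all $\xi,\tilde\xi\in\supp\pi_+\cup\supp\pi_-$,
\begin{equation}\label{e.close}
\|u_j-\tilde u_j\|_2\le C\delta\ell^{d/2}\qquad(0\le j\le m).
\end{equation}
If $\xi\in\supp\pi_+$ and $\tilde\xi\in\supp\pi_-$, then also
\begin{equation}\label{e.far}
\|u_m-\tilde u_m\|_{L^2(Q)}\ge c\,\delta\ell^{d/2}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1. Expansion of the residual.} In terms of the background operator, the equation for $w_j$ reads
\begin{equation}\label{e.res}
A_{\bar\rho}w_j=\bar\rho^pw_{j-1}+F_j,\qquad F_j:=\dv(e_q\nabla u_j)+e_p(u_{j-1}-u_j).
\end{equation}
Lemma~\ref{l.corr} and the expansion $e_q=qe+\frac{q(q-1)}2e^2+O(|e|^3)$ give
\[
\|e_q\nabla u_j-(qeI+M)\nabla\bar u_j\|_2\le Ca^2\sigma\ell^{d/2}.
\]
The last term of $F_j$ equals $e_pg_j+e_p(w_{j-1}-w_j)$, which we bound by \eqref{e.mass} and Lemma~\ref{l.corr}. For every $v\in H^1$, we obtain
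\begin{multline}\label{e.exp}
\Bigl|\langle F_j,v\rangle+\int\nabla v\cdot(qeI+M)\nabla\bar u_j\Bigr|\\
\le C\ell^{d/2}\Bigl((a^2\sigma+ah)\|\nabla v\|_{L^2(Q')}+(a^2+ah)\|v\|_{L^2(Q')}\Bigr).
\end{multline}

We also need a cancellation bound. Suppose that $Q'$ is tiled by cubes of side $\ell'$, and that a matrix field $\Theta$ on $Q'$ has mean zero on each tile. Apply the $L^1$ Poincar\'e inequality to $\nabla v\otimes\nabla\bar u_j$ on each tile, and then use \eqref{e.back}. This gives
\begin{equation}\label{e.osc}
\Bigl|\int_{Q'}\nabla v\cdot\Theta\nabla\bar u_j\Bigr|\le C\ell'\|\Theta\|_\infty\|\nabla(\nabla v\otimes\nabla\bar u_j)\|_{L^1(Q')}\le C\ell'\|\Theta\|_\infty\,\ell^{d/2}[v].
\end{equation}

\smallskip
\noindent\textbf{Step 2. Proof of \eqref{e.close}.} Since $a^2\sigma\ell^{1-\eps}=a^3\ell^{1-\eps}+a^2h\le\delta$, the right side of \eqref{e.exp} is at most $C\delta\ell^{d/2}[v]$. The fields $eI$ and $\tilde eI$ satisfy the hypothesis of \eqref{e.osc} with $\ell'=h$. The two patterns have the same number of nonzero entries, so $M-\tilde M$ satisfies it with $\ell'=\ell/2$. Therefore
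\[
|\langle F_j-\tilde F_j,v\rangle|\le C\delta\ell^{d/2}[v].
\]
Take $v=A_{\bar\rho}^{-1}\psi$ with $\|\psi\|_2\le1$. By \eqref{e.res} and Lemma~\ref{l.back},
\[
|\langle u_j-\tilde u_j,\psi\rangle|\le C\|u_{j-1}-\tilde u_{j-1}\|_2+C\delta\ell^{d/2}.
\]
Since $u_0=\tilde u_0$, induction gives \eqref{e.close}.

\smallskip
\noindent\textbf{Step 3. Proof of \eqref{e.far}.} Let $\zeta:=\ell^{2-d/2}\zeta_0((\cdot-x_Q)/\ell)$, where $\zeta_0\in C_c^\infty((-\frac12,\frac12)^d)$ will be fixed below. Then $\|\nabla^k\zeta\|_2\le C\ell^{2-k}$ for $k\le2$, and $[\zeta]\le C$. The function $A_{\bar\rho}\zeta=(1-\Delta)\zeta$ is supported in $Q$ and bounded in $L^2$.

For $v=\zeta$, the right side of \eqref{e.exp} is at most $C\delta\ell^{d/2+\eps}$. By \eqref{e.close}, so is $|\langle u_{m-1}-\tilde u_{m-1},\zeta\rangle|$. Testing \eqref{e.res} against $\zeta$ for both patterns and subtracting, we find
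\begin{equation}\label{e.I}
C\|u_m-\tilde u_m\|_{L^2(Q)}\ge|\mathcal I|-C\delta\ell^{d/2+\eps},\qquad \mathcal I:=\int\nabla\zeta\cdot\bigl(q(e-\tilde e)I+M-\tilde M\bigr)\nabla\bar u_m .
\end{equation}
Let $\mathbf e_1$ be the first coordinate vector. By \eqref{e.back}, $\nabla\bar u_m=\vartheta\mathbf e_1+O(\ell^\eps)$ on $Q'$, where $\vartheta:=\partial_1u_m^*(x_Q)$. Since $Q\subset\{|x_1|\le\frac18\}$, we have $c\le\vartheta\le C$.

In Design I, $\tilde e=-e$ and $\tilde M=M$. Since $\partial_1\Delta\Phi_0\not\equiv0$, we can fix $\zeta_0$ so that $\int e\,\partial_1\zeta=c'a\ell^{1+d/2}$ with a constant $c'\ne0$. Then
\[
\mathcal I=a\ell^{1+d/2}\bigl(2q\vartheta c'+O(\ell^\eps)\bigr).
\]

In Design II, take $\zeta_0(x)=x_1^2$ on $[-\frac14,\frac14]^d$. Then $\int_{Q^+}\nabla\zeta-\int_{Q^-}\nabla\zeta=c''\ell^{1+d/2}\mathbf e_1$ with a constant $c''>0$. The fields $eI$, $\tilde eI$, $M-a^2M_0\mathbf 1_{Q^+}$ and $\tilde M-a^2M_0\mathbf 1_{Q^-}$ have mean zero on every cell. By \eqref{e.osc} with $\ell'=h$, they contribute at most $Cah\ell^{d/2}\le Cc_2a^2\ell^{1+d/2}$ to $\mathcal I$. Hence
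\[
\mathcal I=a^2\ell^{1+d/2}\bigl(c''\vartheta\,(M_0)_{11}+O(c_2+\ell^\eps)\bigr).
\]
In both designs, \eqref{e.far} follows from \eqref{e.I} when $c_2$ and $\ell_0$ are small.
\end{proof}

\subsection{Proofs of Theorem~\ref{t.lower} and of the Lower Bound in Theorem~\ref{t.zero}}

Set $\Xi:=Na^2h^d$ in Design I, and $\Xi:=N^2a^4h^d\ell^d$ in Design II.

\begin{proposition}\label{p.bayes}
There is $c_3>0$ such that, in either design, the condition $n\delta^2\ell^d+\Xi\le c_3$ implies that every estimator has Bayes risk at least $c\delta^2$.
\end{proposition}

\begin{proof}
By \eqref{e.far}, the first condition of Lemma~\ref{l.assouad} holds with $\varsigma=c\delta\ell^{d/2}$. Since $|\mathcal Q|\ge c\ell^{-d}$, it remains to check the second.

Fix $Q$ and the other patterns. Let $f^\circ$ be the regression function for one fixed pattern in $\supp\pi_+$. Let $\mathbb Q^\circ_\pm$ be the law of the data when the covariates are drawn as under $\mathbb Q_\pm$, but the labels are generated from $f^\circ$. For a given pattern, replacing $f$ by $f^\circ$ costs a Kullback--Leibler divergence of $\frac n2\|f-f^\circ\|^2_{L^2(\rho)}$. By \eqref{e.close}, Pinsker's inequality and convexity,
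\[
\TV(\mathbb Q_\pm,\mathbb Q_\pm^\circ)\le C(n\delta^2\ell^d)^{1/2}.
\]

The laws $\mathbb Q^\circ_\pm$ share the same conditional distribution of the labels. Their distance is thus the distance between the laws $P_\pm$ of the covariates. Let $\xi,\tilde\xi$ be independent with law $\pi_\pm$. Since $\bar\rho=1$ on $Q$ and $\int e=0$,
\[
1+\chi^2(P_\pm\,\|\,\bar\rho^{\otimes N})=\E\Bigl(1+\int e\tilde e\Bigr)^N\le\E\exp\Bigl(N\|\Delta\Phi_0\|_2^2\,a^2h^d\sum_i\xi_i\tilde\xi_i\Bigr)\le\exp(C\Xi).
\]
In Design I, the sum has a single term. In Design II, it consists of at most $(\ell/h)^d$ independent signs, and we used $\cosh x\le\exp(x^2/2)$. Altogether,
\[
\TV(\mathbb Q_+,\mathbb Q_-)\le C(n\delta^2\ell^d)^{1/2}+\bigl(\exp(C\Xi)-1\bigr)^{1/2},
\]
which is at most $\frac12$ if $c_3$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.lower}]
\textbf{Step 1. The term $R_1$.} For $\rho\equiv1$, the norm $\|\cdot\|_{s,\rho}$ is the $H^s$ norm, and the unlabeled points carry no information. The bound $cR_1$ is then classical \cite{Tsy09}. It follows from Lemma~\ref{l.assouad} by placing a smooth bump of height $\pm c\ell^s$ in each cube of side $\ell=1/\lceil n^{1/(2s+d)}\rceil$.

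In the next two steps we take $\eps=\min\{\beta,1\}/2$ and $a=c_0h^\beta$, with a small constant $c_0\le1$. Then $a\le\ell^{2\eps}$, and all the densities belong to $\cP_\beta$.

\smallskip
\noindent\textbf{Step 2. The term $R_2$.} Use Design I with $\ell=1/\lceil N^{1/(2\beta+d)}\rceil$. We may assume $\ell\le\ell_0$, since otherwise $N$ is bounded and Step 1 suffices. As $n\le N$,
\[
n\delta^2\ell^d+\Xi\le CNa^2\ell^d\le Cc_0^2.
\]
For small $c_0$, Proposition~\ref{p.bayes} gives $\fM_\beta\ge c\ell^{2\beta+2}\ge cR_2$.

\smallskip
\noindent\textbf{Step 3. The term $R_3$.} By the first two steps, we may assume that $R_3\ge C_0(R_1+R_2)$ for a large constant $C_0$. Set $\ell_*:=1/K_\sharp$ and $h_*:=(n\ell_*^2/N^2)^{1/d}$. From the definition of $K_\sharp$,
\begin{equation}\label{e.balance}
nh_*^{4\beta}\ell_*^{d+2}=N^2h_*^{4\beta+d}\ell_*^d=1,\qquad R_3=\frac1{n\ell_*^d}=h_*^{4\beta}\ell_*^2 .
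\end{equation}
Since $R_1\ge1/n$, we have $\ell_*^d\le1/C_0$. It follows that $h_*\le N^{-1/d}$, and therefore $h_*^{2\beta+2}\le R_2\le R_3/C_0$. By \eqref{e.balance}, this means
\[
h_*\le C_0^{-1/2}h_*^\beta\ell_* .
\]
For large $C_0$, we can thus choose $\ell\in[\ell_*/2,\ell_*]$ and $h\in[h_*/2,h_*]$ satisfying \eqref{e.param}, and then $h/(a\ell)\le Cc_0^{-1}C_0^{-1/2}$. Fix $c_0$ with $5c_0^4\le c_3$, and then take $C_0$ so large that $h\le c_2a\ell$. Design II applies, and \eqref{e.balance} gives $n\delta^2\ell^d+\Xi\le5c_0^4$. Proposition~\ref{p.bayes} yields $\fM_\beta\ge ca^4\ell^2\ge cR_3$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t.zero}]
Take $\ell=1/\lceil n^{1/(d+2+8\eps)}\rceil$ and $a=c_0\ell^{2\eps}$, with $c_0\le1$ and $5c_0^4\le c_3$. If $\ell>\ell_0$, then $n$ is bounded and Step 1 above suffices. Otherwise, choose $h$ with $\ell/(4h)\in\N$ so small that $h\le c_2a\ell$ and $\Xi\le c_0^4$ in Design II. This is possible for every $N$, and the densities stay in $\cP_0$. Since $n\delta^2\ell^d\le4c_0^4$, Proposition~\ref{p.bayes} gives $\fM_0\ge c\ell^{2+8\eps}$.
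\end{proof}

\section{An Upper Bound Through Estimated Features}\label{s.upper}

The estimator uses $\lceil n/2\rceil$ labeled pairs for a linear regression. It uses the other covariates, of which there are at least $\lfloor N/2\rfloor$, to construct the features. We may assume that $N$ exceeds a large constant, since otherwise $\hat f=0$ satisfies the claimed bounds.

Until Section~\ref{ss.final}, we assume that $s>1$ and $\beta>0$. We fix the exponents
\[
\tau:=\tfrac12\min\{1,s-1\},\qquad \frac1r:=\frac12-\frac\tau d,\qquad r_*:=\frac d\tau .
\]
Thus $2<r<\infty$, $\frac1r+\frac1{r_*}=\frac12$, and $H^\tau\subset L^r$. We also fix a smooth even function $\chi:\R^d\to[0,1]$ that is supported in $[-1,1]^d$ and equals $1$ on $[-\frac12,\frac12]^d$. We let $S_\kappa$ be the Fourier multiplier with symbol $\chi(k/\kappa)$, and we set $K_0:=N^{1/(2\beta+d)}$.

\subsection{A Priori Bounds}

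We rely on two known results. The first is the $W^{1,t}$ estimate for divergence form operators with uniformly continuous coefficients. The case $t=2$ is the Lax--Milgram lemma, the case $t>2$ is Calder\'on--Zygmund theory \cite[Chapter 7]{GM12}, and the case $t<2$ follows by duality.

\begin{proposition}\label{p.CZ}
For $1<t<\infty$, the operator $G_\rho:=\Lambda A_\rho^{-1}\Lambda$ satisfies $\sup_{\rho\in\cP_\beta}\|G_\rho\|_{L^t\to L^t}\le C_t$.
\end{proposition}

The second is a bound for truncated least squares that makes no assumption on the features.

\begin{proposition}[Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ21}]\label{p.ls}
Let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ with $\E[Y^2\mid X]\le b^2$, and let $f(x)=\E[Y\mid X=x]$. Let $V$ be the span of $k$ fixed measurable functions. Let $\hat f$ be the least squares fit over $V$ whose coefficient vector has minimal norm, truncated to $[-b,b]$. Then, for a universal constant $C$,
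\[
\E\|\hat f-f\|_{L^2(P_X)}^2\le\inf_{v\in V}\|v-f\|_{L^2(P_X)}^2+\frac{Cb^2k}{n}.
\]
\end{proposition}

In our model this applies with $b^2=2$.

Split the covariates reserved for the features into $k_0+1$ folds of size at least $cN$, where the constant $k_0$ is fixed by the next lemma. Let $\mathbb P_0,\dots,\mathbb P_{k_0}$ be their empirical measures. The \emph{pilot estimator} $\hat\rho$ is the point of the compact convex set $\cP_\beta$ that is closest to $S_{K_0}\mathbb P_0$ in $L^{r_*}$. We write $g:=\rho-\hat\rho$, so that $\|g\|_{C^\beta}\le2B$.

\begin{lemma}\label{l.pilot}
If $k_0$ is large enough in terms of $d,s,\beta$, then
\[
\E\|g\|_{r_*}^2\le CK_0^{-2\beta}\qquad\text{and}\qquad\E\|g\|_\infty^{2k_0+2}\le C/N .
\]
\end{lemma}

\begin{proof}
By (F2), the bias of $S_{K_0}\mathbb P_0(x)$ is at most $CK_0^{-\beta}$. By Rosenthal's inequality, its absolute central moment of order $t\ge2$ is at most
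\[
C_t\bigl((K_0^d/N)^{t/2}+(K_0^d/N)^{t-1}\bigr)\le C_tK_0^{-\beta t}.
\]
Since $\|g\|_{r_*}\le2\|S_{K_0}\mathbb P_0-\rho\|_{r_*}$, we get $\E\|g\|_{r_*}^t\le C_tK_0^{-\beta t}$ for $t\ge r_*$, and then for all $t>0$ by Jensen's inequality.

Let $\beta':=\min\{\beta,1\}$. We have $|g|\ge\frac12\|g\|_\infty$ on a ball of radius $c\|g\|_\infty^{1/\beta'}$, so $\|g\|_\infty\le C\|g\|_{r_*}^{\beta'/(\beta'+\tau)}$. The second bound follows by taking $k_0$ large.
\end{proof}

\subsection{A Finite Dimensional Approximation of $\cF_s(\rho)$}

Fix an integer $K\ge1$. Write $\Pi:=\Pi_K$ and $\Pi^\perp:=I-\Pi_K$, and define
\[
Z:=K\Lambda^{-1}\Pi^\perp,\qquad W_\rho:=G_\rho Z\rho^p .
\]
Here and below, a function inside a product of operators acts by multiplication. Let $\cC_1(\rho),\dots,\cC_{2m-1}(\rho)$ enumerate the operators
\begin{equation}\label{e.list}
(W_\rho Z)^{j-1}W_\rho\quad(1\le j<m)\qquad\text{and}\qquad(W_\rho Z)^jG_\rho\quad(0\le j<m).
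\end{equation}
By (F1) and Proposition~\ref{p.CZ}, each factor is bounded on every $L^t$ with $1<t<\infty$, uniformly in $K$ and in $\rho\in\cP_\beta$.

\begin{proposition}\label{p.approx}
For every $\rho\in\cP_\beta$ and $f\in\cF_s(\rho)$, there are $\phi_0,\dots,\phi_{2m-1}\in\cT_K$, with $\|\phi_i\|_r\le C$ for $i\ge1$, such that
\[
\Bigl\|f-\phi_0-\sum_{i=1}^{2m-1}\Lambda^{-1}\Pi^\perp\cC_i(\rho)\phi_i\Bigr\|_2\le CK^{-s}.
\]
\end{proposition}

\begin{proof}
We drop the subscript $\rho$ on operators. Let $f_0$ be the projection of $f$ onto the eigenfunctions with $1+\lambda_i\le K^2$, and let $f_j:=(1+L)^jf_0$. Then
\begin{equation}\label{e.spec}
\|f-f_0\|_2\le CK^{-s},\qquad\|f_j\|_{t,\rho}\le K^{(2j+t-s)_+}.
\end{equation}
Since $Af_j=\rho^pf_{j+1}$, we have the identity
\[
f_j=\Pi f_j+\Pi^\perp A^{-1}\Pi Af_j+Tf_{j+1},\qquad T:=\Pi^\perp A^{-1}\Pi^\perp\rho^p=K^{-2}ZW .
\]
Iterating it $m$ times gives
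\[
f_0=\sum_{j=0}^{m-1}T^j\bigl(\Pi f_j+\Pi^\perp A^{-1}\Pi Af_j\bigr)+T^mf_m .
\]
By \eqref{e.spec} and $2m\ge s$, the last term has $L^2$ norm at most $CK^{-2m}K^{2m-s}=CK^{-s}$. We take $\phi_0:=\Pi f_0$. The remaining terms have the required form, because
\begin{align*}
T^j\Pi f_j&=\Lambda^{-1}\Pi^\perp(WZ)^{j-1}W\,\bigl(K^{1-2j}\Pi f_j\bigr)&&(1\le j<m),\\
T^j\Pi^\perp A^{-1}\Pi Af_j&=\Lambda^{-1}\Pi^\perp(WZ)^jG\,\bigl(K^{-2j}\Lambda^{-1}\Pi Af_j\bigr)&&(0\le j<m).
\end{align*}

It remains to bound the polynomials in parentheses in $H^\tau\subset L^r$. For the first family, \eqref{e.spec} gives
\[
K^{1-2j}\|\Pi f_j\|_{H^\tau}\le CK^{1-2j+\tau+(2j-s)_+}=CK^{\tau-\min\{2j-1,\,s-1\}}\le C.
\]
For the second, note that $\|Au\|_{H^{-1}}\le C\|u\|_{1,\rho}$ and $\|Au\|_2\le C\|u\|_{2,\rho}$. Interpolation of Hilbert scales gives $\|Au\|_{H^{\tau-1}}\le C\|u\|_{1+\tau,\rho}$. Since $1+\tau\le s$,
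\[
K^{-2j}\|\Lambda^{-1}\Pi Af_j\|_{H^\tau}\le CK^{-2j}\|f_j\|_{1+\tau,\rho}\le C.\qedhere
\]
\end{proof}

The polynomials $\phi_i$ depend on $(\rho,f)$ but not on the data. It therefore suffices to estimate $\Pi^\perp\cC_i(\rho)$ well in mean square on each fixed input, with the error measured in $H^{-1}$.

\subsection{Estimation of the Operators in the $H^{-1}$ Norm}

Let $\cC$ be one of the maps in \eqref{e.list}. The segment $\rho_z:=\hat\rho+zg$, $0\le z\le1$, stays in $\cP_\beta$. Along it, $\frac{d}{dz}\rho_z^\alpha=\alpha\rho_z^{\alpha-1}g$, and
\[
\frac{d}{dz}G_{\rho_z}=-G_{\rho_z}\Bigl(p\,\Lambda^{-1}\rho_z^{p-1}g\,\Lambda^{-1}-q\sum_{i=1}^d(\partial_i\Lambda^{-1})\,\rho_z^{q-1}g\,(\partial_i\Lambda^{-1})\Bigr)G_{\rho_z}.
\]
By the product rule, $\frac1{k!}\frac{d^k}{dz^k}\cC(\rho_z)$ is a sum of at most $C_k$ \emph{words}
\begin{equation}\label{e.word}
U_0\,g\,U_1\,g\cdots g\,U_k .
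\end{equation}
The operators $U_i$ are determined by $\rho_z$ and $K$, and they have norm at most $C_{k,t}$ on $L^t$ for every $1<t<\infty$. Taylor's formula has two consequences. First, by H\"older's inequality and the case $k=1$,
\begin{equation}\label{e.plug}
\|(\cC(\rho)-\cC(\hat\rho))\phi\|_2\le C\|g\|_{r_*}\|\phi\|_r .
\end{equation}
Second, $\cC(\rho)$ is the sum of the words at $z=0$ with $0\le k\le k_0$, up to a remainder of norm at most $C\|g\|_\infty^{k_0+1}$ on $L^2$. In these words, only $g$ is unknown.

We now estimate the words. Given $\kappa\in[N^{1/d},N^{2/d}]$, define four cutoffs
\[
\kappa_0:=N^{1/d},\qquad\kappa_1:=\sqrt{\kappa_0\kappa},\qquad\kappa_2:=\kappa,\qquad\kappa_3:=\kappa^2,
\]
and the frequency bands $\Gamma_0:=S_{\kappa_0}$ and $\Gamma_b:=S_{\kappa_b}-S_{\kappa_{b-1}}$ for $b=1,2,3$. Call $\mathbf b\in\{0,1,2,3\}^k$ \emph{retained} if
\[
\sum_ib_i-\max_ib_i\le2 .
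\]
We estimate the word \eqref{e.word} by
\begin{equation}\label{e.west}
\sum_{\mathbf b\text{ retained}}U_0\,E_1\,U_1\,E_2\cdots E_k\,U_k,\qquad E_i:=\Gamma_{b_i}(\mathbb P_i-\hat\rho).
\end{equation}
Each $E_i$ is a trigonometric polynomial, and different positions use different folds. The word with $k=0$ is known and is kept as it is. Let $\hat\cC_\kappa$ be the sum of the estimated words with $k\le k_0$. We write $\E'$ and $\Var'$ for the expectation and variance conditional on the fold $\mathbb P_0$.

\begin{lemma}[Bias and variance]\label{l.bv}
For all $\phi\in L^r$ and $\psi\in L^{r_*}$,
\begin{align}
\|\E'\hat\cC_\kappa\phi-\cC(\rho)\phi\|_2&\le C\bigl(\kappa^{-2\beta}+\|g\|_\infty^{k_0+1}\bigr)\|\phi\|_2,\label{e.bias}\\
\Var'\langle\psi,\hat\cC_\kappa\phi\rangle&\le C\,\frac{\kappa^d}{N^2}\,\|\psi\|_{r_*}^2\|\phi\|_r^2 .\label{e.var}
\end{align}
\end{lemma}

\begin{proof}
It suffices to treat one word. Conditionally on $\mathbb P_0$, the $E_i$ are independent, with means $\Gamma_{b_i}g$. By (F2),
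\[
\|\Gamma_0g\|_\infty\le C,\qquad\|\Gamma_bg\|_\infty\le C\kappa_{b-1}^{-\beta}\quad(b\ge1),\qquad\|g-S_{\kappa_3}g\|_\infty\le C\kappa^{-2\beta}.
\]

\smallskip
\noindent\textbf{Step 1. Bias.} Replacing every $g$ in \eqref{e.word} by $S_{\kappa_3}g=\sum_b\Gamma_bg$ changes the word by at most $C\kappa^{-2\beta}$ in operator norm. After expanding the product, the retained terms add up to the mean of \eqref{e.west}.

Consider a term that is not retained. Its entries, apart from one largest entry, add up to at least $3$. We distinguish three cases according to the second largest entry, and we use $\kappa\le\kappa_0^2$.
\begin{itemize}
\item If it is $3$, then two entries equal $3$, and the term has norm at most $C\kappa^{-2\beta}$.
\item If it is $2$, then two entries are at least $2$ and a third is at least $1$. The norm is at most $C\kappa_1^{-2\beta}\kappa_0^{-\beta}=C\kappa^{-\beta}\kappa_0^{-2\beta}\le C\kappa^{-2\beta}$.
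\item If it is $1$, then four entries are at least $1$. The norm is at most $C\kappa_0^{-4\beta}\le C\kappa^{-2\beta}$.
\end{itemize}
Adding the Taylor remainder gives \eqref{e.bias}.

\smallskip
\noindent\textbf{Step 2. Variance.} Fix a retained $\mathbf b$, and let $E_i^\circ:=E_i-\E'E_i$. The multiplier $\Gamma_b$ is a self-adjoint contraction on $L^2$, and its kernel has squared $L^2$ norm at most $C\kappa_b^d$. Since $\rho\le B$, for every $x\in\Td$ and $v\in L^2$ we have
\begin{equation}\label{e.two}
\E'|E_i^\circ(x)|^2\le C\,\frac{\kappa_{b_i}^d}{N},\qquad\E'\langle E_i^\circ,v\rangle^2\le\frac CN\|v\|_2^2 .
\end{equation}
The second bound does not depend on the band, so we will use it for the highest random band. For the other bands, note that $\kappa_b^d/N=(\kappa^d/N)^{b/2}$ when $b\le2$.

Write each $E_i$ as $\E'E_i+E_i^\circ$ and expand. The centered part of $\langle\psi,U_0E_1\cdots E_kU_k\phi\rangle$ is then a sum of terms $\Omega_I$, indexed by the nonempty sets $I\subset\{1,\dots,k\}$ of positions that carry $E_i^\circ$. Fix $I$, and choose $i\in I$ with $b_i$ largest. Since $\mathbf b$ is retained,
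\begin{equation}\label{e.sumb}
\sum_{j\in I\setminus\{i\}}b_j\le2 .
\end{equation}
Moving the operators to the left of position $i$ onto $\psi$, we can write $\Omega_I=\langle E_i^\circ,v_-v_+\rangle$. Here $v_-$ is built from $\psi$ and the positions before $i$, and $v_+$ is built from $\phi$ and the positions after $i$. The three random functions $v_-$, $E_i^\circ$ and $v_+$ are conditionally independent.

For a random function $v$, let $\tn{v}_t:=\|(\E'|v|^2)^{1/2}\|_t$. The second bound in \eqref{e.two} and H\"older's inequality give
\[
\E'\Omega_I^2\le\frac CN\int\E'|v_-|^2\;\E'|v_+|^2\le\frac CN\,\tn{v_-}_{r_*}^2\,\tn{v_+}_r^2 .
\]
By (F3), applying $U_j$ or its adjoint increases $\tn{\cdot}_t$ by at most a constant factor. So does multiplication by $\E'E_j$. By independence and \eqref{e.two}, multiplication by $E_j^\circ$, for $j\in I\setminus\{i\}$, increases $\tn{\cdot}_t^2$ by a factor of at most $C(\kappa^d/N)^{b_j/2}$. Since $\kappa^d\ge N$, it follows from \eqref{e.sumb} that
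\[
\tn{v_-}_{r_*}^2\tn{v_+}_r^2\le C\,\frac{\kappa^d}{N}\,\|\psi\|_{r_*}^2\|\phi\|_r^2 .
\]
Summing over the boundedly many choices of $I$ and $\mathbf b$ proves \eqref{e.var}.
\end{proof}

We choose $\kappa$ separately for each dyadic shell of output frequencies. Let $\mathcal J$ be the possibly empty set of numbers $J\in\{K,2K,4K,\dots\}$ with $J<K_0$. Let $\bar K$ be the first number in this sequence with $\bar K\ge K_0$. Set
\[
\kappa(J):=\max\bigl\{N^{1/d},\,(N^2/J^d)^{1/(4\beta+d)}\bigr\}\in[N^{1/d},N^{2/d}],
\]
and define
\begin{equation}\label{e.Chat}
\hat\cC:=\sum_{J\in\mathcal J}(\Pi_{2J}-\Pi_J)\,\hat\cC_{\kappa(J)}+(I-\Pi_{\bar K})\,\cC(\hat\rho).
\end{equation}

\begin{proposition}\label{p.weak}
Let $\gamma:=\frac{4\beta d}{4\beta+d}-2$. For every deterministic $\phi\in L^r$,
\[
\E\|\hat\cC\phi-\Pi^\perp\cC(\rho)\phi\|_{H^{-1}}^2\le C\,\mathcal E\,\|\phi\|_r^2,\qquad\mathcal E:=R_2+\sum_{J\in\mathcal J}\Bigl(J^\gamma N^{-\frac{8\beta}{4\beta+d}}+\frac{J^{d-2}}N\Bigr).
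\]
\end{proposition}

\begin{proof}
Let $\|\phi\|_r\le1$. The pieces of \eqref{e.Chat} occupy disjoint sets of frequencies, so their squared errors add. The range of $\Pi_{2J}-\Pi_J$ has an orthonormal basis of at most $CJ^d$ sines and cosines, each bounded by $\sqrt2$. On this range, $\Lambda^{-1}$ has norm at most $1/J$. By Lemmas~\ref{l.pilot} and~\ref{l.bv}, this shell contributes at most
\[
\frac C{J^2}\Bigl(\kappa(J)^{-4\beta}+\frac1N+\frac{J^d\kappa(J)^d}{N^2}\Bigr)\le\frac C{J^2}\Bigl(\Bigl(\frac{J^d}{N^2}\Bigr)^{\frac{4\beta}{4\beta+d}}+\frac{J^d}N\Bigr).
\]
By \eqref{e.plug} and Lemma~\ref{l.pilot}, the frequencies above $\bar K$ contribute at most $C\bar K^{-2}K_0^{-2\beta}\le CK_0^{-2\beta-2}=CR_2$.
\end{proof}

\subsection{Proofs of Theorem~\ref{t.upper} and of the Upper Bounds in Theorem~\ref{t.zero}}\label{ss.final}

\begin{proof}[Proof of Theorem~\ref{t.upper}]
\textbf{Step 1. The case $s\le1$.} Let $f_0$ be the spectral truncation in \eqref{e.spec}. Then
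\[
\|\Pi^\perp f\|_2\le\|f-f_0\|_2+CK^{-1}\|f_0\|_{1,\rho}\le CK^{-s}.
\]
Proposition~\ref{p.ls} with $V=\cT_K$ and $K=\lceil n^{1/(2s+d)}\rceil$ gives the risk bound $CR_1$. This step uses only that $\rho\in\cP_0$.

\smallskip
\noindent\textbf{Step 2. The estimator for $s>1$.} Take $K:=\lceil\max\{n^{1/(2s+d)},K_\sharp\}\rceil$. Form the estimates \eqref{e.Chat} of the operators \eqref{e.list}, and define the feature space
\[
\hat V:=\cT_K+\sum_{i=1}^{2m-1}\Lambda^{-1}\hat\cC_i\,\cT_K .
\]
It is spanned by $2m(2K+1)^d$ functions, for which we fix measurable representatives. Let $\hat f$ be the truncated least squares estimator over $\hat V$, computed from the $\lceil n/2\rceil$ reserved labeled pairs. These pairs are independent of $\hat V$.

With the polynomials of Proposition~\ref{p.approx}, the function $\phi_0+\sum_i\Lambda^{-1}\hat\cC_i\phi_i$ belongs to $\hat V$. By Propositions~\ref{p.approx} and~\ref{p.weak}, its mean squared distance to $f$ is at most $C(K^{-2s}+\mathcal E)$. Applying Proposition~\ref{p.ls} conditionally on $\hat V$, we obtain
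\[
\E\|\hat f-f\|_2^2\le C\Bigl(\frac{K^d}n+K^{-2s}+\mathcal E\Bigr)\le C(R_1+R_3+\mathcal E).
\]

\smallskip
\noindent\textbf{Step 3. The sums in $\mathcal E$.} If $d\ge3$, then $\sum_JJ^{d-2}/N\le CK_0^{d-2}/N=CR_2$. If $d=2$, this sum is at most $C(1+\log N)/N\le C(1+\log n)/n\le CR_1$.

For the other sum, suppose first that $\gamma<0$. We have $d-\gamma=D/(4\beta+d)$, and hence $K_\sharp^{d-\gamma}=nN^{-8\beta/(4\beta+d)}$. Since $K\ge K_\sharp$,
\[
\sum_{J\in\mathcal J}J^\gamma N^{-\frac{8\beta}{4\beta+d}}\le CK_\sharp^\gamma N^{-\frac{8\beta}{4\beta+d}}=C\,\frac{K_\sharp^d}{n}=CR_3 .
\]
If $\gamma\ge0$, each term is at most $K_0^\gamma N^{-8\beta/(4\beta+d)}=K_0^{-4\beta-2}$, and there are at most $1+\log_2K_0$ terms. The sum is then at most $CK_0^{-2\beta-2}=CR_2$. In all cases $\mathcal E\le C(R_1+R_2+R_3)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t.zero}]
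For $s\ge1$ we have $\cF_s(\rho)\subset\cF_1(\rho)$, so Step 1 above gives $\fM_0(n,N)\le Cn^{-2/(d+2)}$.

If $\rho\in\cP_0$ is known, let $V$ be the span of the eigenfunctions with $1+\lambda_i\le K^2$. By the min-max principle, the eigenvalues of $L_\rho$ are comparable to those of $-\Delta$, so $\dim V\le CK^d$. The distance from $f$ to $V$ is at most $CK^{-s}$. Proposition~\ref{p.ls} with $K=\lceil n^{1/(2s+d)}\rceil$ gives the risk bound $CR_1$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ASW13} M.~Azizyan, A.~Singh, and L.~Wasserman. Density-sensitive semisupervised inference. \emph{Ann. Statist.}, 41, 2013.

\bibitem{BN04} M.~Belkin and P.~Niyogi. Semi-supervised learning on Riemannian manifolds. \emph{Mach. Learn.}, 56, 2004.

\bibitem{BNS06} M.~Belkin, P.~Niyogi, and V.~Sindhwani. Manifold regularization: a geometric framework for learning from labeled and unlabeled examples. \emph{J. Mach. Learn. Res.}, 7, 2006.

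\bibitem{BO10} L.~Berlyand and H.~Owhadi. Flux norm approach to finite dimensional homogenization approximations with non-separated scales and high contrast. \emph{Arch. Ration. Mech. Anal.}, 198, 2010.

\bibitem{BR88} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 1988.

\bibitem{BM95} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.}, 23, 1995.

\bibitem{CPBR21} V.~Cabannes, L.~Pillaud-Vivien, F.~Bach, and A.~Rudi. Overcoming the curse of dimensionality with Laplacian regularization in semi-supervised learning. In \emph{NeurIPS}, 2021.

\bibitem{CD25} Y.~Chaubet and V.~Divol. Minimax spectral estimation of weighted Laplace operators. arXiv preprint, 2025.

\bibitem{CL06} R.~R. Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 21, 2006.

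\bibitem{DSST20} M.~M. Dunlop, D.~Slep\v{c}ev, A.~M. Stuart, and M.~Thorpe. Large data and zero noise limits of graph-based semi-supervised learning algorithms. \emph{Appl. Comput. Harmon. Anal.}, 49, 2020.

\bibitem{GLV25} N.~Garc\'ia Trillos, C.~Li, and R.~Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace-Beltrami operators on manifolds. arXiv:2506.00171, 2025.

\bibitem{GM12} M.~Giaquinta and L.~Martinazzi. \emph{An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs}. Edizioni della Normale, 2nd edition, 2012.

\bibitem{GT01} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{Gop19} C.~G\"opfert, S.~Ben-David, O.~Bousquet, S.~Gelly, I.~Tolstikhin, and R.~Urner. When can unlabeled data improve the learning rate? In \emph{COLT}, 2019.

\bibitem{Gra14} L.~Grafakos. \emph{Classical Fourier Analysis}. Springer, 3rd edition, 2014.

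\bibitem{GBT23} A.~Green, S.~Balakrishnan, and R.~J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian Eigenmaps on neighbourhood graphs. \emph{Inf. Inference}, 12, 2023.

\bibitem{HHOS22} F.~Hoffmann, B.~Hosseini, A.~A. Oberai, and A.~M. Stuart. Spectral analysis of weighted Laplacians arising in data clustering. \emph{Appl. Comput. Harmon. Anal.}, 56, 2022.

\bibitem{KBRW24} E.~H. Kennedy, S.~Balakrishnan, J.~M. Robins, and L.~Wasserman. Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.}, 52, 2024.

\bibitem{KP96} G.~Kerkyacharian and D.~Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.}, 24, 1996.

\bibitem{LW07} J.~Lafferty and L.~Wasserman. Statistical analysis of semi-supervised regression. In \emph{NeurIPS}, 2007.

\bibitem{LI16} A.~B. Lee and R.~Izbicki. A spectral series approach to high-dimensional nonparametric regression. \emph{Electron. J. Stat.}, 10, 2016.

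\bibitem{MP14} A.~M{\aa}lqvist and D.~Peterseim. Localization of elliptic multiscale problems. \emph{Math. Comp.}, 83, 2014.

\bibitem{MVZ21} J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy. Distribution-free robust linear regression. \emph{Math. Stat. Learn.}, 4, 2021.

\bibitem{NB22} J.~Niles-Weed and Q.~Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.}, 50, 2022.

\bibitem{Niy13} P.~Niyogi. Manifold regularization and semi-supervised learning: some theoretical analyses. \emph{J. Mach. Learn. Res.}, 14, 2013.

\bibitem{RLTV08} J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS, 2008.

\bibitem{SY22} D.~Sanz-Alonso and R.~Yang. Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective. \emph{J. Mach. Learn. Res.}, 23, 2022.

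\bibitem{SNZ08} A.~Singh, R.~Nowak, and X.~Zhu. Unlabeled data: now it helps, now it doesn't. In \emph{NeurIPS}, 2008.

\bibitem{TZ26} R.~Tan and Y.~Zang. High-dimensional semi-supervised classification via the Fermat distance. arXiv:2604.23573, 2026.

\bibitem{Tar90} L.~Tartar. H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. \emph{Proc. Roy. Soc. Edinburgh A}, 115, 1990.

\bibitem{TLRV08} E.~Tchetgen, L.~Li, J.~Robins, and A.~van der Vaart. Minimax estimation of the integral of a power of a density. \emph{Statist. Probab. Lett.}, 78, 2008.

\bibitem{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{ZB11} X.~Zhou and M.~Belkin. Semi-supervised learning by higher order regularization. In \emph{AISTATS}, 2011.

\bibitem{ZS11} X.~Zhou and N.~Srebro. Error analysis of Laplacian Eigenmaps for semi-supervised learning. In \emph{AISTATS}, 2011.

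\end{thebibliography}

\appendix

\section{Background on Harmonic Analysis and Elliptic Estimates}\label{a.facts}

The theorems behind (F1)--(F3) can be found in \cite{Gra14}. Fact (F4) follows by scaling from the interior $W^{2,t}$ estimate \cite[Theorem 9.11]{GT01}, Morrey's inequality and Caccioppoli's inequality.

\begin{itemize}
\item[(F1)] \emph{Multipliers.} For $1<t<\infty$, the operators $\Lambda^{-1}$, $\partial_i\Lambda^{-1}$, $\Pi_K$ and $Z=K\Lambda^{-1}(I-\Pi_K)$ are bounded on $L^t(\Td)$, uniformly in $K\ge1$. For $\Pi_K$, this is the theorem of M.~Riesz in each variable. The first two operators are Mikhlin multipliers. So is $K\Lambda^{-1}(I-S_K)$, uniformly in $K$, and $Z$ is its product with $I-\Pi_K$.

\item[(F2)] \emph{Smoothing.} For $\kappa\ge1$, the operator $S_\kappa$ is convolution with the periodization of $\kappa^d\check\chi(\kappa\,\cdot)$. This kernel has $L^1$ norm at most $C$ and supremum at most $C\kappa^d$. Since $\check\chi$ has integral one and vanishing moments of all positive orders, $\|u-S_\kappa u\|_\infty\le C\kappa^{-\beta}\|u\|_{C^\beta}$.

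\item[(F3)] \emph{The Marcinkiewicz--Zygmund extension theorem.} Let $1<t<\infty$. A bounded operator $U$ on $L^t$ extends with the same norm to $L^t$ functions with values in a Hilbert space. In particular, if $U$ is deterministic and $v$ is a bounded random element of $L^t$, then
\[
\bigl\|(\E|Uv|^2)^{1/2}\bigr\|_t\le\|U\|_{L^t\to L^t}\,\bigl\|(\E|v|^2)^{1/2}\bigr\|_t .
\]

\item[(F4)] \emph{Interior estimates.} Let $Q$ be a cube of side $\ell$, and let $Q'$ be the concentric cube of side $\ell/2$. For $d<t<\infty$, and whenever the right sides are finite,
\begin{align*}
\sup_{Q'}\bigl(|y|+\ell|\nabla y|\bigr)&\le C_t\,\ell^{-d/t}\bigl(\|y\|_{L^t(Q)}+\ell^2\|\Delta y\|_{L^t(Q)}\bigr),\\
\|\nabla y\|_{L^2(Q')}&\le C\bigl(\ell^{-1}\|y\|_{L^2(Q)}+\ell\|\Delta y\|_{L^2(Q)}\bigr).
\end{align*}
\end{itemize}

\end{document}
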